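\documentclass[11pt]{article}

\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EX}[THM]{Example}
\newtheorem{FACT}{Fact}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\FdnVect}{\mathbf{FdnVect}}
\newcommand{\Man}{\mathbf{Man}}
\newcommand{\tE}{\widetilde E}
\newcommand{\tD}{\widetilde D}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\dist}{dist}

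\title{Type functors for coalgebraic deep learning:\\Rigidity and perfect monodromy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the coalgebraic model of equivariant deep learning, a type of symmetry is an endofunctor $E$ of the
  category of finite-dimensional normed spaces and continuous maps. We ask which such endofunctors exist.
  Our first main result is that every endofunctor with $E(0)=0$ is a finite power $V\mapsto V^n$.
  The functor is not assumed to be continuous, linear or product-preserving.
  An arbitrary endofunctor is the image of a flat bundle with fiber $V^n$ under a natural proper map that
  preserves homology over every open set, so it has a monodromy group $H\le S_n$.
  Our second main result determines the groups that occur: only the trivial group when $\dim E(0)\le 2$,
  and exactly the perfect permutation groups for each value of $\dim E(0)\ge 3$.
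  The examples rest on the double suspension theorem.
  It follows that the coalgebraic universal approximation theorem concerns inputs acted on by finite semigroups,
  and that no choice of $E$ lets a comodule express $\mathit{SO}(3)$-equivariance of triples of vectors.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} categorical deep learning, coalgebra, power functor, perfect group, double suspension
\end{abstract}

\section{Introduction}

Equivariant universal approximation theorems usually begin with a given symmetry, such as a
group~\cite{Yarotsky} or a category~\cite{Maruyama}. The coalgebraic model of Ma\v sulovi\'c~\cite{Masulovic}
begins instead with an endofunctor $E$ of the category $\FdnVect$ of finite-dimensional normed spaces.
Equivariant maps are the homomorphisms of $E$-coalgebras, and the approximating networks have
activation function $E(\sigma)$. Since $E$ is applied to a nonlinear function $\sigma$, the morphisms of
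$\FdnVect$ are \emph{all continuous maps}. The scope of the model therefore depends on a question
that is not raised in~\cite{Masulovic}, where the only example is $E(V)=V^G$ for a finite group~$G$:
\emph{which endofunctors does $\FdnVect$ have?}

Related classifications assume a good deal about the functor. Zarichnyi~\cite{Zarichnyi} showed that
a functor on compact Hausdorff spaces which preserves products and is normal in the sense of
Shchepin~\cite{Shchepin} is a power; see also~\cite{Savchenko}.
Product-preserving bundle functors on smooth manifolds are Weil functors, by theorems of Eck, Kainz--Michor and
Luciano~\cite[Chapter VIII]{KMS}. We assume only functoriality, and the rigidity comes from the fact that
the values are manifolds. In this respect the closest work is that of Chen and Mann~\cite{ChenMann}.
They show that when the identity component of the group of compactly supported homeomorphisms of a manifold $M$ acts on a manifold $N$,
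each nontrivial orbit is a continuous injective image of a cover of a configuration space.
They also describe how the orbits fit together when $\dim N<2\dim M$ and there is no global fixed point.
For functors we obtain a global description with no bound on the dimension.

In Section~\ref{sec.supports} we fix the terminology and show that every functor from $\FdnVect$ to
topological manifolds is continuous and has finite supports of bounded size. The maximal size $n$ is its degree.

In Section~\ref{sec.rigidity} we prove a structure theorem for these functors, which includes the formula
$\dim E(V)=\dim E(0)+n\dim V$. We deduce that $E(V)\cong V^n$ if $E(0)$ is a point, and that
$E(V)\cong E(0)\times V^n$ if $E$ is an endofunctor that takes linear maps to linear maps.

One might expect the last formula to hold for all endofunctors. In Section~\ref{sec.realizability} we show that
it does not: the $n$ coordinates can be permuted by a monodromy group. We determine exactly
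which triples of dimension $\dim E(0)$, degree and monodromy group occur.

Finally, in Section~\ref{sec.model} we list all instances of the assumptions of~\cite{Masulovic}, and show
that infinite compact matrix groups remain outside the model even if the assumption of linearity on $E$ is dropped.

\section{Functors and supports}
\label{sec.supports}

The objects of $\FdnVect$ are the finite-dimensional real normed spaces, including the zero space~$0$.
Unless a boundary is mentioned, a \emph{manifold} is a nonempty second countable Hausdorff topological manifold
without boundary. Manifolds and continuous maps form the category $\Man$, and we regard $\FdnVect$ as a full subcategory.
All maps are continuous. Homology is singular, with integer coefficients by default,
and a space is \emph{acyclic} if it has the homology of a point.
Besides textbook topology we use three published results.

\begin{FACT}\label{fact.duality}
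  Let $D$ be a closed subset of an $m$-manifold $M$, of covering dimension at most $m-k$.
  Then the inclusion $M\setminus D\to M$ induces isomorphisms on $H_i$ and $H^i$ for $i<k-1$.
  This follows from the duality $H_i(M,M\setminus D)\cong H_c^{m-i}(D;\mathcal O)$, where $\mathcal O$ is the
  orientation sheaf \cite[II.16 and V.9]{Bredon}.
\end{FACT}

\begin{FACT}\label{fact.factor}
  If $X\times\RR^n$ is a manifold of dimension $n+p$ with $p\le2$, then $X$ is a $p$-manifold.
  Indeed, $X$ is a second countable cohomology $p$-manifold, and these are manifolds for $p\le 2$ \cite[V.16]{Bredon}.
\end{FACT}

\begin{FACT}\label{fact.suspension}
  If a closed $m$-manifold $\Sigma$ has the homology of $S^m$, then its double suspension is homeomorphic
  to $S^{m+2}$ (the theorem of Cannon and Edwards~\cite{Cannon}). Deleting a suspension point gives
  $\RR\times c\Sigma\cong\RR^{m+2}$, where $c\Sigma$ is the open cone on~$\Sigma$.
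\end{FACT}

In this section and the next, $E:\FdnVect\to\Man$ is an arbitrary functor such that $P=E(0)$ is connected.
We put $p=\dim P$ and write $f_*$ for $E(f)$.

\begin{EX}\label{ex.flat}
  Let a group $H\le S_n$ act freely on a connected manifold $Z$. Then $E(V)=(Z\times V^n)/H$ is such a functor,
  and $E(V)$ is a flat vector bundle over $P=Z/H$. If $P$ is a Euclidean space then it is simply connected,
  so $H$ is trivial and $E(V)=P\times V^n$.
\end{EX}

The first lemma is an elementary counterpart of automatic continuity for homeomorphism groups~\cite{Mann};
compare also the automatic homotopy invariance in~\cite{Schmidt}.

\begin{LEM}\label{lem.cont}
  If maps $f_j:V\to W$ converge locally uniformly to $f$, and $z_j\to z$ in $E(V)$, then $(f_j)_*z_j\to f_*z$.
  In particular, $E$ takes homotopies to homotopies.
\end{LEM}
\begin{proof}
  For $t\in\RR$ let $i_t:V\to V\times\RR$ be $v\mapsto(v,t)$. The space $C(E(V),E(V\times\RR))$ with the compact-open
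  topology is separable and metrizable, so the uncountable set $\{(t,E(i_t)):t\in\RR\}$ has a non-isolated point.
  Hence there are $t$ and pairwise distinct $t_j\ne t$ with $t_j\to t$ and $E(i_{t_j})\to E(i_t)$.
  Put $F(v,t_j)=f_j(v)$ and $F(v,t)=f(v)$. This is a continuous map on a closed subset of $V\times\RR$,
  so it extends to $V\times\RR$ by Tietze's theorem. Then
  $(f_j)_*z_j=F_*E(i_{t_j})z_j\to F_*E(i_t)z=f_*z$.
\end{proof}

The next lemma provides supports in the sense of~\cite{Shchepin}. The idea of bounding their size by
a dimension is that of~\cite[Section 2]{ChenMann}.

\begin{LEM}\label{lem.supp}
  Every $z\in E(V)$ has a finite set $\supp z\subseteq V$ such that:
  \begin{enumerate}[(a)]
    \item a closed set $A\subseteq V$ contains $\supp z$ if and only if $f_*z=g_*z$ for all $W$ and all $f,g:V\to W$ that agree on $A$;
    \item $\supp f_*z\subseteq f(\supp z)$, with equality if $f$ is injective on $\supp z$;
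    \item $|\supp z|\le\dim E(\RR^2)$;
    \item for open $O\subseteq V$ the set $\{z:\supp z\cap O\ne\varnothing\}$ is open.
  \end{enumerate}
\end{LEM}
\begin{proof}
  Call an open set $O\subseteq V$ \emph{essential} if $f_*z\ne g_*z$ for some $f,g$ that agree outside $O$.
  Let $\supp z$ consist of the points all of whose open neighborhoods are essential.

  Let $O_1,\ldots,O_k$ be disjoint and essential. Choose $\phi_i:V\to[0,1]$ positive exactly on $O_i$,
  and for $t\in\RR^k$ put $u_t=(\id,\sum_i t_i\phi_i):V\to V\times\RR$.
  Suppose $s_i\ne t_i$, and let $f,g$ witness that $O_i$ is essential. The images of $u_s$ and $u_t$ are closed graphs
  that do not meet over $O_i$, so Tietze's theorem gives $h$ with $hu_s=f$ and $hu_t=g$. Therefore $(u_s)_*z\ne(u_t)_*z$.
  By Lemma~\ref{lem.cont}, $t\mapsto(u_t)_*z$ is a continuous injection, so $k\le\dim E(V\times\RR)$. Thus
  \begin{equation}\label{eq.bound}
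    |\supp z|\le\dim E(V\times\RR).
  \end{equation}

  (a) Suppose first that $g-f$ vanishes outside a compact subset of $V\setminus\supp z$. A partition of unity writes
  $g-f$ as a finite sum of maps, each vanishing outside an inessential set. Adding these to $f$ one at a time gives $f_*z=g_*z$.
  Every map that vanishes on $\supp z$ is a locally uniform limit of maps with compact support in $V\setminus\supp z$.
  So by Lemma~\ref{lem.cont}, $f_*z=g_*z$ whenever $f$ and $g$ agree on $\supp z$.
  Conversely, the condition in (a) says that $V\setminus A$ is inessential, and then $\supp z\subseteq A$.

  (b) The inclusion follows from (a). If $f$ is injective on $\supp z$, choose $g$ with $gf=\id$ on $\supp z$.
  Then $z=g_*f_*z$, so $|\supp z|\le|\supp f_*z|$.

  (c) Apply (b) to some $f:V\to\RR$ that is injective on $\supp z$, and use~\eqref{eq.bound}.

  (d) By (a), the complement is an intersection of closed sets $\{z:f_*z=g_*z\}$.
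\end{proof}

\begin{DEF}
  The \emph{degree} $n$ of $E$ is the largest size of a support. We write $E_k(V)$ for the set of $z\in E(V)$ with $|\supp z|=k$, and put
  $$
    Y_k=\{y\in E(\RR^k):\supp y=\{e_1,\ldots,e_k\}\},\qquad Y=Y_n,
  $$
  where $e_1,\ldots,e_k$ is the standard basis.
\end{DEF}

By Lemma~\ref{lem.supp}, $Y$ is nonempty, $E_k(V)$ is locally closed, and $E_n(V)$ is open.
Identify a tuple $x\in V^k$ with the linear map $\RR^k\to V$, $e_i\mapsto x_i$. Following Basmanov~\cite{Basmanov}, put
$$
  \pair yx=x_*y\in E(V)\qquad(y\in Y_k,\ x\in V^k).
$$
This is continuous in $(y,x)$ by Lemma~\ref{lem.cont}, and Lemma~\ref{lem.supp}(a) gives
\begin{equation}\label{eq.natural}
  f_*\pair yx=\pair y{(f(x_1),\ldots,f(x_k))}
\end{equation}
for every map $f$. The group $S_k$ permutes the basis of $\RR^k$, and $\pair yx$ is invariant under the action
$\tau(y,x)=(\tau_*y,x\tau^{-1})$. Let $\Conf_k(V)\subseteq V^k$ be the set of tuples with distinct entries.

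\begin{LEM}\label{lem.strata}
  The map $Y_k\times\Conf_k(V)\to E_k(V)$, $(y,x)\mapsto\pair yx$, is a principal $S_k$-covering.
  It restricts to an open embedding of $Y_k\times O_1\times\ldots\times O_k$ whenever the $O_i$ are open balls with disjoint closures.
\end{LEM}
\begin{proof}
  Let $\Omega$ be the set of $z\in E_k(V)$ whose support meets each $O_i$, necessarily in one point $x_i(z)$.
  By Lemma~\ref{lem.supp}(d), $\Omega$ is open in $E_k(V)$ and $z\mapsto x(z)$ is continuous.
  Choose $g:V\to\RR^k$ with $g(O_i)=\{e_i\}$. By Lemma~\ref{lem.supp}(a,b), the map $z\mapsto(g_*z,x(z))$ is inverse to
  $Y_k\times\prod_iO_i\to\Omega$. The preimage of $\Omega$ is the disjoint union of the $k!$ translates
  of $Y_k\times\prod_iO_i$, and the sets $\Omega$ cover $E_k(V)$.
\end{proof}

\section{Rigidity}
\label{sec.rigidity}

We shall compare $E$ with a functor resembling Example~\ref{ex.flat}. Put
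$$
  \tE(V)=(Y\times V^n)/S_n,\qquad B=\tE(0)=Y/S_n.
$$
By~\eqref{eq.natural}, the maps $q_V[y,x]=\pair yx$ form a natural transformation $q:\tE\Rightarrow E$.
If $n=0$ then $E$ identifies parallel morphisms, $Y=P$, and $q$ is an isomorphism.
The statements of this section are then immediate, so in the proofs we assume $n\ge1$.

\begin{LEM}\label{lem.proper}
  The map $Y\times V^n\to E(V)$ is proper, and $\supp\pair yx=\{x_1,\ldots,x_n\}$ for all $(y,x)\in Y\times V^n$.
\end{LEM}
\begin{proof}
  The case $V=0$ follows from the case $V=\RR$ by composing with $E(0\to\RR)$, so let $V\ne0$.
  For properness we must show that a sequence $(y^j,x^j)$ with $\pair{y^j}{x^j}\to z$ has a convergent subsequence.
  After small perturbations we may assume $x^j\in\Conf_n(V)$. Claims~1 and~2 apply to every such sequence.
  Let $K$ be a compact neighborhood of $z$.

  \medskip

  Claim~1. Let $w^j\in V^n$ be such that, for each $i$, either $\|w^j_i-x^j_i\|\to0$ or $\|x^j_i\|\to\infty$. Then $\pair{y^j}{w^j}\to z$.

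  Proof. For each $j$ choose $\psi^j_1,\ldots,\psi^j_n:V\to[0,1]$ with $\psi^j_i(x^j_i)=1$, supported in disjoint balls of radius at most~$1$.
  The maps $f_j=\id+\sum_i\psi^j_i\cdot(w^j_i-x^j_i)$ converge locally uniformly to $\id$, and
  $(f_j)_*\pair{y^j}{x^j}=\pair{y^j}{w^j}$. Apply Lemma~\ref{lem.cont}.~$\dashv$

  \medskip

  Claim~2. The sequence $x^j$ is bounded.

  Proof. Otherwise we may assume $\|x_1^j\|\to\infty$. Put $h_j(v)=\pair{y^j}{(v,x^j_2,\ldots,x^j_n)}$.
  By Claim~1, $h_j(v_j)\to z$ for every sequence $v_j$, so $h_j(V)\subseteq K$ for some $j$. Fix this $j$, and use compactness to choose
  $v_k$ with $\|v_k\|\to\infty$ such that $h_j(v_k)$ converges, say to $z'$.
  Claim~1, applied to this new sequence, shows that $h_j(v)=z'$ for every $v$.
  But $v\in\supp h_j(v)$ for all but finitely many $v$, while $\supp z'$ is finite.~$\dashv$

  \medskip

  Claim~3. $Y$ is closed in $E(\RR^n)$.

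  Proof. Let $y$ lie in the closure of $Y$. Then $\supp y\subseteq\{e_1,\ldots,e_n\}$ by Lemma~\ref{lem.supp}(d).
  If, say, $e_1\notin\supp y$, then the linear map $w^k=(ke_1,e_2,\ldots,e_n)$ satisfies $w^k_*y=y$ for all $k\ge1$.
  Choosing $\bar y^k\in Y$ close enough to $y$ we get $\pair{\bar y^k}{w^k}\to y$, contrary to Claim~2.~$\dashv$

  \medskip

  By Claim~2 we may assume $x^j\to x$. There is a neighborhood $O$ of $x$ such that $\pair{y^j}w\in K$ for all $w\in O$ and all large $j$,
  since otherwise a subsequence would contradict Claim~1. Choose $w\in O\cap\Conf_n(V)$ and $g:V\to\RR^n$ with $g(w_i)=e_i$.
  For large $j$ the point $y^j=g_*\pair{y^j}w$ lies in $g_*(K)\cap Y$, which is compact by Claim~3. This proves properness.

  We know that $\supp\pair yx\subseteq\{x_1,\ldots,x_n\}$. If some $x_i$ were missing, we could send it anywhere
  by a map fixing the support. By~\eqref{eq.natural} the fiber over $\pair yx$ would be unbounded, contrary to properness.
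\end{proof}

\begin{THM}\label{thm.structure}
  Let $E:\FdnVect\to\Man$ be a functor of degree $n$ such that $E(0)$ is connected and has dimension $p$. Then:
  \begin{enumerate}[(a)]
    \item $S_n$ acts freely on $Y$, so $\tE(V)$ is a flat vector bundle over $B$ with fiber $V^n$;
    \item $q_V:\tE(V)\to E(V)$ is a proper surjection with connected fibers and a homeomorphism over $E_n(V)$, and
      $q_V^{-1}(U)\to U$ is an isomorphism on homology for every open $U\subseteq E(V)$;
    \item $B\times\RR^n$ is a connected manifold of dimension $p+n$, and $\dim E(V)=p+n\dim V$.
  \end{enumerate}
\end{THM}
\begin{proof}
  Let $d=\dim V\ge1$. By Lemma~\ref{lem.strata}, $Y\times\RR^{nd}$ is homeomorphic to an open subset of $E(V)$.
  Taking $d=1$ shows that $Y\times\RR^n$ is a manifold, of dimension $c+n$ for some $c\ge0$. Hence
  \begin{equation}\label{eq.dim}
    \dim E(V)=c+nd\qquad(d\ge1).
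  \end{equation}
  Put $D(V)=E(V)\setminus E_n(V)$ and $C=\dim E(\RR^n)$. Each $Y_k$ embeds in $E(\RR^n)$, because $\RR^k$ is a retract of $\RR^n$.
  By Lemma~\ref{lem.strata}, the locally compact space $E_k(V)$ is thus a countable union of compact sets of dimension at most $C+kd$.
  The countable sum theorem gives $\dim D(V)\le C+(n-1)d$. So the closed set $D(V)$ has codimension at least $d-C$.
  The proof uses the fact that this tends to infinity with~$d$.

  \medskip

  Claim~1. $S_n$ acts freely on $Y$.

  Proof. We use the standard detection of cyclic subgroups by characteristic classes (compare~\cite{Swan}).
  Suppose that a subgroup $\Gamma$ of prime order $\ell$ fixes $y\in Y$, and take $d>2n+C+2$.
  Let $\xi$ be the complex vector bundle over $E_n(V)$ associated with the covering of Lemma~\ref{lem.strata} and the permutation
  representation $\mathbb C^n$. The map
  $$
    u:\Conf_n(V)/\Gamma\to E_n(V),\qquad [x]\mapsto\pair yx,
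  $$
  is null-homotopic in $E(V)$ via $[x]\mapsto\pair y{tx}$. By Fact~\ref{fact.duality} the Chern classes of $\xi$ extend to $E(V)$,
  so $c_r(u^*\xi)=0$ for $1\le r\le n$.

  On the other hand, $u^*\xi$ is associated with the restriction of $\mathbb C^n$ to $\Gamma$. This is a sum of characters, of which some number $r\ge1$
  are nontrivial. Its $r$th Chern class in $H^*(\Gamma;\ZZ)=\ZZ[b]/(\ell b)$, where $\deg b=2$, is a nonzero multiple of $b^r$.
  The space $\Conf_n(V)$ is the complement of finitely many subspaces of codimension $d$, so it is $(d-2)$-connected.
  Hence $H^{2r}(\Gamma;\ZZ)\to H^{2r}(\Conf_n(V)/\Gamma)$ is injective, and $c_r(u^*\xi)\ne0$. This is a contradiction.~$\dashv$

  \medskip

  This proves (a). It also shows that $B\times\RR^n$ is a manifold of dimension $c+n$, and that $\tE(V)$ is a manifold of dimension $c+nd$ for $d\ge1$.
  The closed set $\tD(V)=q_V^{-1}D(V)$ is the image of $Y\times(V^n\setminus\Conf_n(V))$ under a finite covering,
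  so it too has codimension at least $d-C$. By Lemma~\ref{lem.strata}, $q_V$ restricts to a homeomorphism $\tE(V)\setminus\tD(V)\to E_n(V)$.

  \medskip

  Claim~2. For every $V$, including $V=0$, and every open $U\subseteq E(V)$, the map $H_i(q_V^{-1}U)\to H_i(U)$ is an isomorphism.

  Proof. Let $V'=V\times\RR^m$ with $m>i+C+1$, let $\pi:V'\to V$ be the projection, and put $U'=E(\pi)^{-1}U$.
  By naturality, $q_{V'}^{-1}U'=\tE(\pi)^{-1}(q_V^{-1}U)$. The deformation $h_t(v,w)=(v,tw)$ satisfies $\pi h_t=\pi$.
  So $E(h_t)$ and $\tE(h_t)$ preserve these open sets, and by Lemma~\ref{lem.cont} the maps
  $$
    E(\pi):U'\to U,\qquad \tE(\pi):q_{V'}^{-1}U'\to q_V^{-1}U
  $$
  are homotopy equivalences. It therefore suffices to consider $q_{V'}:q_{V'}^{-1}U'\to U'$.
  By Fact~\ref{fact.duality}, deleting $\tD(V')$ from the source and $D(V')$ from the target does not change $H_i$.
  After this deletion the map is a homeomorphism.~$\dashv$

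  \medskip

  The map $q_V$ is proper by Lemma~\ref{lem.proper}. Let $U_1\supseteq U_2\supseteq\ldots$ be relatively compact coordinate balls shrinking to $z\in E(V)$.
  By Claim~2 each $q_V^{-1}U_k$ is nonempty and connected. The fiber over $z$ is the decreasing intersection of their compact closures,
  so it is nonempty and connected. This proves (b). Claim~2 with $V=0$ also shows that $B$ is connected.
  In view of~\eqref{eq.dim}, the following claim completes the proof.

  \medskip

  Claim~3. $c=p$.

  Proof. We use coefficients in $\ZZ/2$. Let $U\cong\RR^p$ be a chart of $P$, exhausted by closed balls $K_r$.
  Put $B'=q_0^{-1}U$ and $L_r=q_0^{-1}K_r$. By Claim~2 and the five lemma,
  $H^*(B',B'\setminus L_r)\cong H^*(U,U\setminus K_r)$, which vanishes outside degree $p$.
  The sets $L_r\times[-r,r]^n$ are compact, and are cofinal among the compact subsets of $B'\times\RR^n$.
  By the K\"unneth formula and passage to the limit, $H_c^*(B'\times\RR^n)$ vanishes outside degree $p+n$.
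  But $B'\times\RR^n$ is a manifold of dimension $c+n$, so $H_c^{c+n}(B'\times\RR^n)\ne0$.
\end{proof}

Since $q_V$ is onto, Lemma~\ref{lem.proper} and~\eqref{eq.natural} show that
\begin{equation}\label{eq.supp}
  \supp f_*z=f(\supp z)\qquad\text{for all $f$ and $z$.}
\end{equation}

\begin{THM}\label{thm.rigidity}
  \leavevmode
  \begin{enumerate}[(a)]
    \item If $E:\FdnVect\to\Man$ is a functor and $E(0)$ is a point, then there is a natural homeomorphism $E(V)\cong V^n$ for some $n\ge0$.
    \item If $E$ is an endofunctor of $\FdnVect$ with $E(f+g)=E(f)+E(g)$ for all $f,g:V\to W$, then there is a natural \emph{linear} isomorphism $E(V)\cong V^n$.
    \item If $E$ is an endofunctor of $\FdnVect$ that takes linear maps to linear maps, then there is a natural homeomorphism $E(V)\cong E(0)\times V^n$.
  \end{enumerate}
\end{THM}
\begin{proof}
  (a) By Theorem~\ref{thm.structure}, $B\times\RR^n$ is a connected $n$-manifold. Each slice $\{b\}\times\RR^n$ is open by invariance of domain,
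  so $B$ is a point. Thus $Y$ is one free orbit, and a choice of $y\in Y$ identifies $q_V$ with the map $V^n\to E(V)$, $x\mapsto\pair yx$.
  Its fibers are finite, since $\pair yx$ determines the set $\{x_1,\ldots,x_n\}$. They are also nonempty and connected.
  So $q_V$ is a proper bijection, hence a homeomorphism.

  (b) From $\id_0=\id_0+\id_0$ we get $\id_{E(0)}=0$, so $E(0)=0$. The homeomorphism $x\mapsto E(x)(y)$ from (a) is additive, hence linear.

  (c) The map $E(V\to0)$ is linear and has a section. For $b\in E(0)$ its fiber $E^b(V)$ is therefore an affine space of dimension $n\dim V$.
  So $E^b$ is a functor as in (a), of degree $n$, and its supports agree with those of $E$.
  The comparison map for $E^b$ is the restriction of $q_V$ over $E^b(V)$, and it is bijective by the proof of (a).
  Hence $q_V$ is a proper bijection, and so a homeomorphism. In particular $B\cong E(0)$ is simply connected, the covering $Y\to B$ is trivial, and
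  $\tE(V)\cong E(0)\times V^n$.
\end{proof}

\section{Realizability}
\label{sec.realizability}

\begin{DEF}
  The \emph{monodromy group} of $E$ is the stabilizer $H\le S_n$ of a connected component of $Y$.
\end{DEF}

The map $Y\to B$ is a principal $S_n$-covering of a connected, locally path-connected space.
So $H$ is well defined up to conjugacy, and it is a quotient of $\pi_1(B)$.
Naturally isomorphic functors have the same $p$, $n$ and $H$.

An endofunctor of $\FdnVect$ is, up to isomorphism, a functor whose values are \emph{homeomorphic} to Euclidean spaces,
since we may choose the homeomorphisms and transport the action on maps.
The bundles of Example~\ref{ex.flat} never have this property when $H\ne1$. They can acquire it when
acyclic subsets of the diagonal are collapsed. For single manifolds, quotients of this kind were studied by
Daverman and Walsh~\cite{DavermanWalsh}.

\begin{LEM}\label{lem.construction}
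  Let $N$ be a compact acyclic smooth $p$-manifold with boundary $S^{p-1}$, where $p\ge1$. Let $n\ge2$, and let $H\le S_n$ be a quotient of $\pi_1(N)$.
  Then $\FdnVect$ has an endofunctor $E$ with $\dim E(0)=p$, degree $n$ and monodromy group $H$, for which $q_0$ is not injective.
\end{LEM}
\begin{proof}
  Let $M=N\cup(\partial N\times[0,\infty))$, and let $s:M\to[0,\infty)$ be the collar coordinate, extended by $0$ on $N$.
  Let $Z\to M$ be a connected regular covering with group $H$. Define $Q(V)$ to be the quotient of $(Z\times V^n)/H$ in which, for each $v\in V$, the set
  $$
    N_v=\{[z,(v,\ldots,v)]: z\text{ lies over }N\}
  $$
  is collapsed to a point. A map $f:V\to W$, applied coordinatewise, sends $N_v$ to $N_{f(v)}$. So $Q$ is a functor to topological spaces.

  \medskip

  Claim~1. $Q(V)$ is homeomorphic to a Euclidean space, and $Q(0)\cong\RR^p$.

  Proof. Write $V^n=V\oplus V_0$, where $V$ is the diagonal and $V_0=\{x:\sum_ix_i=0\}$, and give $V_0$ an $H$-invariant Euclidean norm.
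  Then $T=(Z\times V_0)/H$ is a vector bundle over $M$, and its zero section contains $N$.
  As $V$ is locally compact, $Q(V)\cong V\times(T/N)$.

  Define $\rho:T\to[0,\infty)$ by $\rho[z,w]=\max(s(z),\|w\|)$, with $s$ pulled back to $Z$. This map is proper and $\rho^{-1}(0)=N$.
  Let $\lambda>0$ act on $T$ by multiplying both $w$ and the collar coordinate by $\lambda$; this multiplies $\rho$ by $\lambda$.
  Hence $T\setminus N\cong\Sigma\times(0,\infty)$, where $\Sigma=\rho^{-1}(1)$.
  The sets $\{\rho<\epsilon\}$ form a neighborhood base of $N$, so $T/N\cong c\Sigma$.

  The set $\rho^{-1}[0,1]$ is the unit disk bundle over $s^{-1}[0,1]$. It is a compact acyclic manifold with boundary $\Sigma$,
  so $\Sigma$ is a homology sphere by Lefschetz duality.
  If $V\ne0$ then $V\times c\Sigma$ is Euclidean by Fact~\ref{fact.suspension}.
  If $V=0$ then $\Sigma=S^{p-1}$ and $c\Sigma\cong\RR^p$.~$\dashv$

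  \medskip

  Claim~2. $Q$ has degree $n$ and monodromy group $H$, and $q_0$ is not injective.

  Proof. The image of $[z,x]$ in $Q(V)$ determines the set $\{x_1,\ldots,x_n\}$, and its image under $f_*$ depends only on the values of $f$ on this set.
  By Lemma~\ref{lem.supp}(a), this set is its support. So the degree is $n$.
  The collapse is a homeomorphism away from the constant tuples, and $n\ge2$. Therefore $Y=(Z\times S_n)/H$, where
  $[hz,\tau h^{-1}]=[z,\tau]$ and $S_n$ acts by left multiplication on the second coordinate.
  The component $\{[z,1]:z\in Z\}$ has stabilizer $H$. Finally, $B=M$, and $q_0$ is the collapse $M\to M/N$.
\end{proof}

Recall that a group is \emph{perfect} if it equals its commutator subgroup.

\begin{THM}\label{thm.realization}
  Let $p,n\ge0$ and $H\le S_n$. There is an endofunctor $E$ of $\FdnVect$ with $\dim E(0)=p$, degree $n$ and monodromy group $H$
  if and only if either $H$ is trivial, or $H$ is perfect and $p\ge3$.
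\end{THM}
\begin{proof}
  Let $E$ be such an endofunctor. By Theorem~\ref{thm.structure}(b) with $V=0$, the space $B$ is acyclic.
  So $\pi_1(B)$ is perfect, and so is its quotient $H$.
  If $p\le2$, then $B$ is a $p$-manifold by Theorem~\ref{thm.structure}(c) and Fact~\ref{fact.factor}.
  An acyclic manifold of dimension at most $2$ is a point, a line or a plane, so $H$ is trivial.

  Conversely, the trivial group is realized by $V\mapsto\RR^p\times V^n$. Let $H\ne1$ be perfect, with generators $h_1,\ldots,h_m$.
  Write $h_i=w_i(h_1,\ldots,h_m)$, where $w_i$ lies in the commutator subgroup of the free group on $a_1,\ldots,a_m$.
  Build a compact orientable smooth $4$-manifold $X$ from a ball by attaching $m$ one-handles, and then $m$ two-handles along disjoint circles
  representing the words $a_i^{-1}w_i$. The cellular boundary map from degree $2$ to degree $1$ is minus the identity, so $X$ is acyclic
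  and $\partial X$ is a homology $3$-sphere. The assignment $a_i\mapsto h_i$ defines a surjection $\pi_1(X)\to H$.
  In the dual decomposition $X$ is built on $\partial X$ from handles of index at least $2$, so $\pi_1(\partial X)\to\pi_1(X)$ is onto as well.

  Let $N$ be $\partial X$ with an open ball removed. Then $N$ is acyclic, has boundary $S^2$, and $\pi_1(N)=\pi_1(\partial X)$.
  Lemma~\ref{lem.construction} gives the required functor $E$ for $p=3$. For larger $p$ take $V\mapsto\RR^{p-3}\times E(V)$.
\end{proof}

\begin{EX}\label{ex.poincare}
  The fundamental group of the Poincar\'e homology sphere maps onto $A_5\le S_5$. This gives an endofunctor with
  $\dim E(V)=3+5\dim V$. In contrast to $V\mapsto\RR^3\times V^5$, it has no natural transformation to the identity functor.

  To see this, note that for any endofunctor $E$ and any natural $\epsilon:E\Rightarrow\ID$ we have
  \begin{equation}\label{eq.counit}
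    \epsilon_V(z)\in\supp z,
  \end{equation}
  because maps $f,g$ that agree on $\supp z$ satisfy $f(\epsilon z)=\epsilon(f_*z)=\epsilon(g_*z)=g(\epsilon z)$.
  So on a component of $Y$ the map $\epsilon$ has a constant value $e_i$. By naturality the stabilizer of that component fixes $i$,
  and $A_5$ fixes no index.
\end{EX}

\begin{EX}
  Take $N=[-1,1]$, $n=2$ and $H=1$ in Lemma~\ref{lem.construction}. The resulting functor has the same $p$, $n$ and $H$ as $V\mapsto\RR\times V^2$.
  The two are not isomorphic, since $q_0$ is injective only for the latter. The same holds after multiplying both by a Euclidean space.
  Thus the three invariants determine the functor when $p=0$, but for each $p>0$ they can fail to do so.
\end{EX}

\section{The Scope of the Coalgebraic Model}
\label{sec.model}

The universal approximation theorem of~\cite[Section 4]{Masulovic} has two standing assumptions.
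The first provides an endofunctor $E$ of $\FdnVect$ and a natural transformation $\delta:E\Rightarrow EE$.
The second requires $f\mapsto E(f)$ to be linear and continuous.
The input space of a network is an \emph{$(E,\delta)$-comodule}, that is, a map $\alpha:V\to E(V)$ with
$E(\alpha)\circ\alpha=\delta_V\circ\alpha$. We can now list all such data.

\begin{PROP}\label{prop.model}
  A pair $(E,\delta)$ satisfies these two assumptions if and only if, up to a natural linear isomorphism,
  $$
    E(V)=V^S,\qquad\delta_V(\phi)(s)(t)=\phi(t\cdot s)
  $$
  for a finite set $S$ with a binary operation. The comodules are then the families of maps $a_s:V\to V$, $s\in S$, with $a_t\circ a_s=a_{t\cdot s}$;
  in particular, the maps $a_s$ form a finite semigroup.
  The comonads on $\FdnVect$ with $E(0)=0$ are, up to isomorphism, exactly those given by these formulas for a finite monoid~$S$.
\end{PROP}
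\begin{proof}
  The displayed pairs satisfy the assumptions. Conversely, $E(V)=V^S$ by Theorem~\ref{thm.rigidity}(b).
  By~\eqref{eq.counit}, a natural transformation $V^S\to V$ sends the tuple of basis vectors of $\RR^S$ to one of these vectors.
  By naturality it is therefore evaluation at an element of $S$. Applied to $\phi\mapsto\delta_V(\phi)(s)(t)$, this defines $t\cdot s$.
  With $a_s(v)=\alpha(v)(s)$, the comodule law reads $a_t\circ a_s=a_{t\cdot s}$.

  For a comonad with $E(0)=0$ use Theorem~\ref{thm.rigidity}(a) instead. The counit is evaluation at some $u\in S$.
  The counit laws say that $u\cdot s=s=s\cdot u$, and coassociativity says that $t\cdot(s\cdot r)=(t\cdot s)\cdot r$.
\end{proof}

The vector neurons used in~\cite{Masulovic} were designed for $\mathit{SO}(3)$ acting on tuples of vectors~\cite{Deng}.
One may hope to bring this action into the model by dropping the second assumption. This is impossible, even with nonlinear $\alpha$ and $E(0)\ne0$.

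\begin{THM}\label{thm.nogo}
  Let a closed subgroup $G\le O(m)$ act on $V=\RR^{m\times m}$ by left multiplication. The following are equivalent:
  \begin{enumerate}[(a)]
    \item there are an endofunctor $E$ of $\FdnVect$, a natural transformation $\delta:E\Rightarrow EE$, and an $(E,\delta)$-comodule $(V,\alpha)$
      whose endomorphisms are exactly the continuous $G$-equivariant maps $V\to V$;
    \item $G$ is finite.
  \end{enumerate}
\end{THM}
\begin{proof}
  If $G$ is finite, take $S=G$ and $a_g(v)=gv$ in Proposition~\ref{prop.model}.

  Assume (a). Distances will refer to the Frobenius norm. Let $I$ be the identity matrix and $A=\supp\alpha(I)$, a finite set of matrices.
  Right multiplication $R_v(u)=uv$ is $G$-equivariant, hence an endomorphism. Together with~\eqref{eq.supp} this gives
  \begin{equation}\label{eq.right}
    \alpha(v)=(R_v)_*\alpha(I),\qquad\supp\alpha(v)=Av.
  \end{equation}

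  Claim~1. $AA\subseteq A$.

  Proof. We may assume $A\ne\varnothing$. For any $f:V\to\RR$, the comodule law and the naturality of $\delta$ give
  $E(f_*\circ\alpha)(\alpha(I))=\delta_\RR(f_*\alpha(I))$. The right-hand side depends only on $f|_A$.
  By~\eqref{eq.supp}, the left-hand side has support $\{f_*\alpha(a):a\in A\}$, and the union of the supports of these points is $f(AA)$.
  So $f(AA)$ depends only on $f|_A$. Now compare $f=0$ with $f=\dist(\cdot,A)$.~$\dashv$

  \medskip

  Claim~2. $A\subseteq G\cup\{0\}$.

  Proof. The map $f(v)=(1+\dist(v,G))\,v$ is $G$-equivariant and fixes $I$, so $f(A)=A$ by~\eqref{eq.supp}.
  Hence $\sum_{a\in A}\|f(a)\|=\sum_{a\in A}\|a\|$, which forces $\dist(a,G)\,\|a\|=0$ for every $a\in A$.~$\dashv$

  \medskip

  By Claim~1, $G_0=(A\cap G)\cup\{I\}$ is a finite subgroup of $G$. Put $f(v)=\dist(v,G_0)\,v$.
  By Claim~2, $f(av)=af(v)$ for all $a\in A$. In other words, $f\circ R_v$ and $R_{f(v)}$ agree on $A$.
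  By Lemma~\ref{lem.supp}(a) and~\eqref{eq.right}, $f_*\alpha(v)=\alpha(f(v))$ for all $v$. So $f$ is an endomorphism, and therefore $G$-equivariant.
  For $g\in G$ we get $f(g)=gf(I)=0$, that is, $g\in G_0$. Thus $G=G_0$ is finite.
\end{proof}

We close with two remarks on the hypotheses. The comodule law is needed in Theorem~\ref{thm.nogo}.
If $g_1,g_2$ generate a dense subgroup of $\mathit{SO}(3)$, then the endomorphisms of the coalgebra $v\mapsto(g_1v,g_2v)$ are exactly the continuous
$\mathit{SO}(3)$-equivariant maps. However, the symmetrization argument of~\cite{Masulovic} relies on this law.
It also matters that the morphisms are all continuous maps. On smooth maps the tangent functor,
$TV=V\times V$ with $Tf(v,w)=(f(v),Df(v)w)$, preserves the zero space and is not a power, so Theorem~\ref{thm.rigidity}(a) fails in that category.

\end{document}
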